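\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\usepackage[british]{babel}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Cost of Reliability in Private Randomness Agreement without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In private randomness agreement (PRA), two participants establish a secret key using an authenticated public channel and $n$ main channels, $t$ of which are held by an unbounded, active adversary. We bound the number of bits each main channel must carry when $n/2\leq t<n$, corruptions are static, message lengths are public, and public communication is free. For a perfectly private $\ell$-bit key and failure probability $\delta\leq 1/8$, the optimum is $(\ell+\log\frac1\delta)/(n-t)$ plus a term between $\log\frac{n}{n-t}-5$ and $3\log\frac{n}{n-t}+20$, with no restriction on rounds or running time. Three rounds come within a constant factor of this. For $t=n-1$ and $b$ bits per channel, the least failure probability is $\mu+\mathcal{O}(\mu^2)$ when $\mu=(n-1)(2^\ell-1)2^{-b}\leq 1/2$, and this estimate is met in three rounds and polynomial time.
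\end{abstract}

\section{Introduction}
Distant parties in a quantum key distribution (QKD) network depend on intermediate nodes to relay their key material. If some nodes may be malicious, a natural defence is to use several vertex-disjoint paths~\cite{Salvail}. Every bit relayed along a path consumes a secret bit on each of its quantum links, so the paths are far more expensive to use than a classical public channel.

Christensen and Popovski~\cite{CP} modelled this situation as \emph{private randomness agreement} (PRA). Alice and Bob have an authenticated public channel and $n$ main channels, of which an adversary controls $t$, and they wish to agree on a random secret key. Private message transmission without the public channel requires $n>2t$~\cite{DDWY}, whereas PRA is possible even for $t=n-1$. For that case, \cite{CP} rules out one round, and gives an exponential protocol in three rounds and a polynomial one in four. It asks for the optimal number of rounds, for the optimal amount of communication, and whether a small leakage helps.

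Much of this is answered by work on the closely related problem of \emph{secure message transmission by public discussion}~\cite{FW,GO}. There, three rounds are necessary and sufficient when $n\leq 2t$, as shown by Shi et al.~\cite{Shi}. Garay, Givens, and Ostrovsky~\cite{GGO} proved that a long message of $\ell$ bits costs $\Theta(n\ell/(n-t))$ bits on the main channels, and Wang and Safavi-Naini~\cite{WSN} found the leading constant when these channels are one-way. These results do not determine the cost of a small failure probability $\delta$. The lower bounds on communication stay bounded as $\delta\to0$, while the protocols test each channel separately, spending about $\log(t/\delta)$ bits or more on \emph{every} channel. For keys of cryptographic length and many honest channels, the tests dominate the cost.

In this work, we show that the honest channels can share the cost of reliability in the same way as they share the key, and that they cannot do better. For $n\leq 2t$ and $\delta\leq 1/8$, the optimal number of bits per main channel is
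\begin{equation*}
  \frac{\ell+\log(1/\delta)}{n-t}+\mathcal{O}\Big(\log\frac{n}{n-t}\Big),
\end{equation*}
and the last term is necessary once $n/(n-t)$ exceeds a constant. Here, corruptions are static, message lengths are public, and rounds, time, and public communication are unrestricted. For $n=2t$, the main channels thus carry $2\ell+2\log(1/\delta)+\mathcal{O}(n)$ bits in total, compared to about $2\ell+n\log(t/\delta)$ with separate tests. For $t=n-1$, the setting of~\cite{CP}, we find the optimal failure probability including its leading constant. The nearest lower bound we know of is that of Kurosawa and Suzuki~\cite{KS}, which concerns one round, $n=2t+1$, and no public channel.

\section{Problem definition}\label{sec:def}
The main channels are indexed by $1,\ldots,n$. Throughout, we assume $t<n\leq 2t$ and write $h=n-t$ and $\sigma=\log(1/\delta)$, with logarithms to base $2$.

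Before the protocol starts, a computationally unbounded adversary corrupts at most $t$ main channels. It may read and replace everything sent on these, and it can read but not alter the public channel. Its \emph{view} $V$ consists of its coins and everything it reads. Alice and Bob have independent private coins and speak in alternate rounds, starting with Alice. Each round is delivered before the next begins. The lengths of the messages on the main channels are determined by the earlier public messages, and a blocked or malformed message is read as a string of zeros. At the end, Alice outputs $K_A\in\F_2^\ell$ and Bob outputs $K_B\in\F_2^\ell$, where $\ell\geq1$.

\begin{defi}\label{def:sec}
  A protocol is \emph{$(\varepsilon,\delta)$-secure} if, for every adversary,
  \begin{itemize}
    \item $(K_A,V)$ is within statistical distance $\varepsilon$ of $(U,V)$, where $U$ is uniform on $\F_2^\ell$ and independent of $V$, and
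    \item $\Pr[K_A\neq K_B]\leq\delta$.
  \end{itemize}
  It is \emph{$\delta$-reliable} if this holds with $\varepsilon=0$. It has \emph{load} $b$ if no main channel ever carries more than $b$ bits, counting all rounds and both directions.
\end{defi}

Privacy is phrased differently in~\cite{CP}, where $V$ must be independent of $K_A$ given $K_B-K_A$. Our $\delta$-reliable protocols meet that requirement too, since in each of them $K_B-K_A$ is a function of $V$. Conversely, consider a protocol that satisfies the definition in~\cite{CP} and has uniform $K_A$. Conditioning on $K_A=K_B$ makes $K_A$ and $V$ independent, and it moves their joint distribution and each marginal by at most $\delta$. The protocol is therefore $(3\delta,\delta)$-secure, and Proposition~\ref{prop:lower} below applies to it.

We can now state the main result. Polynomial time refers to the parameters $n$, $\ell$, and $\sigma$.

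\begin{thm}\label{thm:main}
  Let $t<n\leq 2t$. For $0<\delta\leq 1/8$, let $b^\ast$ be the least load of a $\delta$-reliable protocol with $\ell$-bit keys.
  \begin{enumerate}
    \item\label{it:add} We have
    \begin{equation*}
      \log\frac nh-5\;\leq\; b^\ast-\frac{\ell+\sigma}{h}\;\leq\; 3\log\frac nh+20.
    \end{equation*}
    The lower bound also holds for $(\varepsilon,\delta)$-secure protocols with $\varepsilon+\delta\leq1/8$.
    \item\label{it:three} There are $\delta$-reliable three-round protocols with load $\mathcal{O}(b^\ast)$, and polynomial time ones with load $\mathcal{O}(b^\ast+\log n)$.
    \item\label{it:exact} Let $t=n-1$, and suppose that $\mu=(n-1)(2^\ell-1)2^{-b}$ is at most $1/2$. Every perfectly private protocol with load $b$ has failure probability at least $\mu-3\mu^2$ against some adversary. A perfectly private three-round protocol with load $b$, polynomial in $n$ and $b$, has failure probability at most $\mu+2\mu^2$.
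  \end{enumerate}
\end{thm}

Section~\ref{sec:lower} proves the lower bounds, and Sections~\ref{sec:three} and~\ref{sec:tree} give the protocols.

\section{Bounding the load}\label{sec:lower}
We first describe the executions of an arbitrary protocol. By appending dummy bits, we may assume that each main channel carries exactly $b$ bits. Let $\tau$ be the public transcript. Alice's \emph{record} $x_i\in\F_2^b$ lists, in order, the bits she sends or receives on channel $i$, and Bob's record $y_i$ is defined likewise. Let $\alpha(\tau,x,k)$ be the probability that Alice sends her part of $(\tau,x)$ and outputs $k$ when she is fed the remaining part. Define $\beta(\tau,y,k')$ for Bob in the same way. These two events depend on independent coins. Against a deterministic adversary, the outcome $(\tau,x,y,k,k')$ therefore has probability
\begin{equation}\label{eq:product}
  \alpha(\tau,x,k)\,\beta(\tau,y,k')
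\end{equation}
if the records are consistent with what the channels deliver, and probability zero otherwise.

The following proof compares the protocol with an experiment in which the keys are conditionally independent, in the spirit of Tyagi and Watanabe~\cite{TW}. It uses random additive errors as in~\cite{WSN} and a cut-and-paste step as in~\cite{BJKS}. The main observation is that a random error sometimes leaves a second set of $h$ channels untouched. The execution must then also be private against an adversary who reads all the honest channels.

\begin{prop}\label{prop:lower}
  Let $\pi$ be the probability that a binomial variable with parameters $t$ and $2^{-b}$ is at least $h$. Regardless of the number of rounds, an $(\varepsilon,\delta)$-secure protocol with load $b$ satisfies
  \begin{equation}\label{eq:lower}
    \delta\geq\pi\,(2^\ell-1)(1-2\delta-2\varepsilon).
  \end{equation}
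\end{prop}
\begin{IEEEproof}
  Fix a set $G$ of $h$ channels, and put $Z=(\tau,x_G)$. For $e\in(\F_2^b)^n$ vanishing on $G$, let $P_e$ be the distribution of the outcome when the $j$th bit of $e_i$ is added to the $j$th bit crossing channel $i$. The consistency condition for~\eqref{eq:product} is then $x+y=e$. Let $P$ be the average of $P_e$ over all $2^{bt}$ such $e$. Let $\bar P$ be the average over those $e$ that also vanish on at least $h$ channels outside $G$. These make up a fraction $\pi$, so $P\geq\pi\bar P$ pointwise.

  Each $P_e$ arises from an adversary who corrupts the complement of $G$. Hence, the keys differ with probability at most $\delta$ under both $P$ and $\bar P$. If $e$ vanishes on an $h$-set $H$ disjoint from $G$, then $P_e$ also arises from an adversary who corrupts the complement of $H$, and this adversary sees $Z$. By convexity, $(K_A,Z)$ is within distance $\varepsilon$ of $(U,Z)$ under $\bar P$. Define $u(z)=2^{-\ell}\bar P[Z=z]$ and
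  \begin{equation*}
    p(z,k)=\min\big\{u(z),\;\bar P[Z=z,\,K_A=K_B=k]\big\}.
  \end{equation*}
  Without the condition on $K_B$, these minima would sum to at least $1-\varepsilon$. The condition removes at most $\delta$, so
  \begin{equation}\label{eq:mass}
    \sum_{z,k}p(z,k)\geq1-\varepsilon-\delta.
  \end{equation}

  Under $P$, an outcome with $x_G=y_G$ has probability $2^{-bt}$ times~\eqref{eq:product}, and nothing ties $x$ to $y$ outside $G$. Summing over those coordinates gives non-negative functions $A$ and $B$ with
  \begin{equation*}
    P[Z=z,\,K_A=k,\,K_B=k']=A(z,k)B(z,k').
  \end{equation*}
  In particular, $A(z,k)B(z,k)\geq\pi p(z,k)$. The inequality of arithmetic and geometric means now yields
  \begin{align*}
    \tfrac12\big(A(z,k)&B(z,k')+A(z,k')B(z,k)\big)\\
    &\geq\pi\sqrt{p(z,k)p(z,k')}\\
    &\geq\pi\big(p(z,k)+p(z,k')-u(z)\big).
  \end{align*}
  The last step holds because the square root is at least the smaller of the two values, while the larger is at most $u(z)$. Summing over $z$ and over ordered pairs $k\neq k'$, we obtain
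  \begin{equation*}
    \delta\geq P[K_A\neq K_B]\geq\pi(2^\ell-1)\Big(2\sum_{z,k}p(z,k)-1\Big),
  \end{equation*}
  and~\eqref{eq:mass} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
  For part~\ref{it:add}, the last factor in~\eqref{eq:lower} is at least $3/4$. A binomial variable is at least the integer part of its mean with probability at least $1/2$~\cite{KB}. Thus, $t2^{-b}\geq h$ would give $\pi\geq1/2$ and $\delta\geq3/8$, a contradiction. It follows that $t2^{-b}<h$, and in particular $b\geq1$. Using $1-q\geq4^{-q}$ for $0\leq q\leq1/2$, we find
  \begin{equation*}
    \pi\geq\binom th2^{-bh}(1-2^{-b})^t\geq\Big(\frac{t}{4h2^b}\Big)^h\geq\Big(\frac{n}{8h2^b}\Big)^h.
  \end{equation*}
  Since~\eqref{eq:lower} gives $\delta\geq\frac38 2^\ell\pi$, we conclude that
  \begin{equation*}
    hb\geq\ell+\sigma+h\log(n/h)-3h-\log(8/3),
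  \end{equation*}
  which implies the claim.

  For part~\ref{it:exact}, put $q=(n-1)2^{-b}\leq\mu$. Then $\pi=1-(1-2^{-b})^{n-1}\geq q(1-q/2)$. We may assume that the failure probability $\delta$ is at most $\mu$, and then~\eqref{eq:lower} gives $\delta\geq\mu(1-\mu/2)(1-2\mu)\geq\mu-3\mu^2$.
\end{IEEEproof}

As $b^\ast\geq1$, the lower bound also shows that
\begin{equation}\label{eq:order}
  6b^\ast\geq b^\ast+5\geq\frac{\ell+\sigma}h+\log\frac nh.
\end{equation}

\subsection{Two rounds and stronger privacy}
Two goals considered in~\cite{CP} are out of reach at any load. The first is a two-round protocol. The argument is that of Shi et al.~\cite[Thm.\,2]{Shi}, which we restate for PRA.

\begin{prop}\label{prop:two}
  An $(\varepsilon,\delta)$-secure two-round protocol has $\varepsilon+2\delta\geq1-2^{-\ell}$.
\end{prop}
\begin{IEEEproof}
  Partition the main channels into sets $C_1$ and $C_2$ of size at most $t$. Let Alice$'$ be a copy of Alice whose coins are drawn afresh, conditioned on giving the same public message. Bob receives Alice's messages on $C_1$ and those of Alice$'$ on $C_2$. Both hear his public reply. Alice gets his replies on $C_1$, Alice$'$ gets those on $C_2$, and each gets zeros elsewhere.

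  This is an attack on Alice and Bob through $C_2$ in which the adversary runs Alice$'$. By symmetry, it is also an attack on Alice$'$ and Bob through $C_1$. All three keys therefore agree with probability at least $1-2\delta$. However, no adversary guesses $K_A$ with probability above $2^{-\ell}+\varepsilon$.
\end{IEEEproof}

The second goal is the stronger notion of privacy suggested in~\cite[Sec.\,II]{CP}, under which the adversary may not even learn whether the keys agree.

\begin{prop}\label{prop:strong}
  If a $\delta$-reliable protocol makes $V$ independent of the pair $(K_A,K_B)$ for every deterministic adversary, then $2\delta\geq1-2^{-\ell}$.
\end{prop}
\begin{IEEEproof}
  Given any view of positive probability, $K_A$ is uniform and the keys differ with probability at most $\delta$. Write records as pairs according to the partition $C_1,C_2$ above, and fix a $\tau$ that can occur without tampering. Draw $u,v,u',v',k_1,\ldots,k_4$ with probability proportional to
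  \begin{align*}
    &\alpha(\tau,(u,v),k_1)\,\beta(\tau,(u,v'),k_2)\\
    &\qquad\cdot\alpha(\tau,(u',v'),k_3)\,\beta(\tau,(u',v),k_4).
  \end{align*}
  By the choice of $\tau$, some term with $u=u'$ and $v=v'$ is positive.

  Consider the adversary on $C_2$ that delivers to Alice and Bob the bits prescribed by $v$ and $v'$, respectively. Given all variables except $u,k_1,k_2$, the pair $(k_1,k_2)$ is by~\eqref{eq:product} distributed as $(K_A,K_B)$ given the view $(\tau,v,v')$ of this adversary. Hence, $\Pr[k_1\neq k_2]\leq\delta$ and $\Pr[k_1=k_3]=2^{-\ell}$. Conditioning instead on all variables except $v',k_2,k_3$, and using an adversary on $C_1$, gives $\Pr[k_2\neq k_3]\leq\delta$. Together, these imply $1-2\delta\leq2^{-\ell}$.
\end{IEEEproof}

\section{A three-round protocol}\label{sec:three}
Both of our protocols end with linear privacy amplification in the manner of~\cite{BBR}. For a vector $z$ of $n$ blocks and a set $L$ of channels, $z^L$ denotes $z$ with the blocks outside $L$ replaced by zero.

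\begin{defi}
  Let $H$ be a set of $h$ channels, and let $W$ be a space of linear forms in the blocks $z_H$ of $z\in(\F_2^w)^n$. A linear map $M\colon(\F_2^w)^n\to\F_2^\ell$ is \emph{fresh} for $(H,W)$ if its $\ell$ coordinates, restricted to $z_H$, are linearly independent modulo $W$.
\end{defi}

\begin{lem}\label{lem:fresh}
  If $M$ is fresh for $(H,W)$, $z_H$ is uniform, and the other blocks are fixed, then $Mz$ is uniform and independent of the values of the forms in $W$. If $\dim W\leq\rho$, a uniformly random $M$ fails to be fresh with probability less than $2^{\ell+\rho-hw}$.
\end{lem}
\begin{IEEEproof}
  The restricted coordinates of a fresh $M$ and a basis of $W$ are together linearly independent, so their values are jointly uniform. For random $M$, each of the $2^\ell-1$ non-trivial combinations of its coordinates restricts to a uniform form, which lies in $W$ with probability at most $2^{\rho-hw}$.
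\end{IEEEproof}

Protocol~\ref{prot:three} follows the pattern of~\cite{Shi,GGO,WSN}: Alice sends random strings, Bob publishes tests, and Alice names the channels that passed. We use tests short enough that up to $r$ altered strings may pass, and Bob corrects these from a syndrome. The protocol has load $b=c+w$ and uses linear maps $S$ and $M$ on $(\F_2^w)^n$ such that
\begin{itemize}
  \item[(a)] $Sz\neq0$ whenever $z\neq0$ has at most $2r$ non-zero blocks;
  \item[(b)] for each $h$-set $H$, the map $M$ is fresh for $(H,W)$, where $W$ is spanned by the coordinates of $S$ restricted to $z_H$.
\end{itemize}

\begin{figure*}[t]
  \small
  \rule{\linewidth}{1.5pt}
  \begin{center}\textbf{Protocol~\ref{prot:three}}\end{center}
  \begin{enumerate}
    \item For each $i$, Alice sends an independent uniform $x_i\in\F_{2^b}$ on channel $i$. Bob receives $y_i$.
    \item For each $i$, Bob draws an independent uniform non-zero $a_i\in\F_{2^b}$ and writes $a_iy_i=(\tilde u_i,\tilde z_i)\in\F_2^c\times\F_2^w$. He publishes all pairs $(a_i,\tilde u_i)$.
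    \item Alice writes $a_ix_i=(u_i,z_i)$, publishes $L=\{i\mid u_i=\tilde u_i\}$ and $Sz^L$, and outputs $Mz^L$. Bob finds the vector $f$ with at most $r$ non-zero blocks and $Sf=Sz^L+S\tilde z^L$, taking $f=0$ if there is none. He outputs $M(\tilde z^L+f)$.
  \end{enumerate}
  \rule{\linewidth}{1.5pt}
  \caption{Key agreement in three rounds. The field $\F_{2^b}$ is identified with $\F_2^c\times\F_2^w$ through a fixed basis, and the maps $S$ and $M$ are agreed in advance.}
  \label{prot:three}
\end{figure*}

\begin{prop}\label{prop:three}
  Under conditions (a) and (b), Protocol~\ref{prot:three} is $\delta$-reliable for
  \begin{equation*}
    \delta=\binom t{r+1}\Big(\frac{2^w-1}{2^b-1}\Big)^{r+1}.
  \end{equation*}
\end{prop}
\begin{IEEEproof}
  The errors $e_i=x_i+y_i$ are fixed before the $a_i$ are drawn. If $e_i\neq0$, then $a_ie_i$ is a uniform non-zero element. Hence, $i\in L$ with probability $(2^w-1)/(2^b-1)$, independently for each such $i$. Except with probability $\delta$, at most $r$ altered channels lie in $L$. In that case, (a) forces $f=z^L+\tilde z^L$, and the keys agree.

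  For privacy, let $H$ be a set of $h$ honest channels. Condition on the adversary's coins, the $x_i$ with $i\notin H$, all $a_i$, and $u_H$. This fixes $L\supseteq H$ and leaves $z_H$ uniform. The view is now a function of $Sz^L$, so by (b) and Lemma~\ref{lem:fresh}, the key $K_A$ is uniform given the view. Finally, $K_B-K_A$ is determined by the $e_i$ and $a_i$, which the adversary knows.
\end{IEEEproof}

\subsection{Specific instantiations}
For $t=n-1$, take $r=0$, $w=\ell$, $S=0$, and $Mz=\sum_iz_i$. This is possible because $\mu\leq1/2$ implies $b\geq\ell$. Conditions (a) and (b) hold, and since $2^{-b}\leq\mu$, the failure probability is at most
\begin{equation*}
  \frac{(n-1)(2^\ell-1)}{2^b-1}\leq\frac\mu{1-\mu}\leq\mu+2\mu^2.
\end{equation*}
This completes part~\ref{it:exact} of Theorem~\ref{thm:main}. The four-round protocol of~\cite{CP} with tags of $b-\ell$ bits fails with probability at most $(n-1)2^{\ell-b}$, so our lower bound shows that it too is nearly optimal in this respect.

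For general $t$, take $r=\lfloor h/4\rfloor$ and $c=\lceil4\sigma/h+\log(12n/h)\rceil$. Since $r+1>h/4$ and $\binom nj\leq(3n/j)^j$, the bound in Proposition~\ref{prop:three} is at most $(12n2^{-c}/h)^{r+1}\leq2^{-\sigma}$. We give two choices of $S$ and $M$.

First, let $w=\max\{\lceil2\ell/h\rceil,\lceil\log(n+1)\rceil\}$, and fix distinct non-zero $\gamma_1,\ldots,\gamma_n\in\F_{2^w}$. Consider the Reed--Solomon syndromes $\sum_i\gamma_i^jz_i$ for $0\leq j<h$. Let $S$ consist of the first $2r$ of them, and let $M$ consist of $\ell$ bits of the remaining $h-2r\geq h/2$. Conditions (a) and (b) hold because Vandermonde matrices are invertible, and Bob finds $f$ in polynomial time by Reed--Solomon decoding. By~\eqref{eq:order}, the load is $\mathcal{O}(b^\ast+\log n)$.

Second, put $\lambda=\lceil\log\binom nh\rceil$ and $w=\lceil2(\ell+2\lambda)/h\rceil$, and let $S$ have $s=2rw+\lambda$ output bits. As $2r\leq h\leq n/2$, condition (a) concerns fewer than $2^s$ vectors, so a random $S$ satisfies it with positive probability. Fix such an $S$. Since $hw\geq\ell+s+\lambda$, Lemma~\ref{lem:fresh} and a union bound over $H$ give an $M$ satisfying (b). The load is $\mathcal{O}((\ell+\sigma)/h+\log(n/h))$, which is $\mathcal{O}(b^\ast)$ by~\eqref{eq:order}. This proves part~\ref{it:three}. In all three instantiations, the public channel carries $\mathcal{O}(nb)$ bits.

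\section{A protocol with near-optimal load}\label{sec:tree}
To avoid losing a constant factor, the participants must find and discard every altered string while revealing little about the honest ones. This resembles testing $n$ equalities at once, which can be done with $\mathcal{O}(n+\sigma)$ bits of communication~\cite{HPZZ}. We need something sharper, namely to reveal only $\sigma+\mathcal{O}(h\log(n/h))$ bits about the honest channels.

Our starting point is the Cascade procedure of Brassard and Salvail~\cite{BS}, which locates errors by binary search on parities and then revisits earlier parities. Revisiting is free in our setting. A discarded channel is certainly corrupted, so repeating a parity without it tells the adversary nothing new. We arrange the parities in a tree, so that a long search can only occur if many parities have missed the error.

Set
\begin{gather*}
  d=\lfloor\log h\rfloor,\qquad g=\lceil\log n\rceil-d,\qquad c=2g+3,\\
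  \Lambda=\lceil\sigma\rceil+2h,\qquad\rho=(c+6)h+\Lambda,
\end{gather*}
and note that $1\leq g<\log(n/h)+2$. The channels are the first $n$ leaves of a complete binary tree of depth $d+g$. We call the nodes of depth at most $d$ \emph{upper nodes}. There are at most $2h-1$ of them, and we list them in post-order, so each comes after its descendants.

Alice and Bob hold $x,y\in(\F_2^b)^n$ and maintain a public set $L$ of channels. A \emph{check} at a node $v$ consists of an independent uniform $a_i\in\F_2^b$ for each channel $i$ at or below $v$, drawn and published by Bob. To \emph{evaluate} it, Alice publishes $\sum_i\langle a_i,x_i\rangle$ and Bob publishes $\sum_i\langle a_i,y_i\rangle$, where $i$ runs over the channels at or below $v$ that are currently in $L$. The check \emph{fails} if the two bits differ, and a node fails if one of its checks does. The resulting procedure is Protocol~\ref{prot:tree}.

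\begin{figure*}[t]
  \small
  \rule{\linewidth}{1.5pt}
  \begin{center}\textbf{Protocol~\ref{prot:tree}}\end{center}
  \begin{enumerate}
    \item For each $i$, Alice sends an independent uniform $x_i\in\F_2^b$ on channel $i$. Bob receives $y_i$. Initially, $L=\{1,\ldots,n\}$.
    \item Bob creates $c$ checks at each channel. These are evaluated, and the failing channels are removed from $L$. Bob then creates three checks at each upper node other than the root.
    \item\label{step:loop} The participants start with $\Lambda$ credits and repeat the following, stopping as soon as a credit is needed and none is left. They evaluate all checks at the upper nodes.
    \begin{itemize}
      \item If none fails, they pay one credit, and Bob creates a new check at the root.
      \item Otherwise, they take the first failing upper node and its first failing check, and \emph{search} downwards from that node. In each step, they pay one credit and evaluate the restriction of this check to the left child. They move to the left child if it fails, and to the right child if not. On reaching a leaf, they remove it from $L$. The restrictions are not kept as checks.
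    \end{itemize}
    \item\label{step:extract} For each $h$-set $H\subseteq L$, let $W_H$ be spanned by the restrictions to $x_H$ of all linear forms that Alice has evaluated. Bob draws uniform linear maps $M\colon(\F_2^b)^n\to\F_2^\ell$ until one is fresh for every $(H,W_H)$, and publishes it. Alice outputs $Mx^L$, and Bob outputs $My^L$.
  \end{enumerate}
  \rule{\linewidth}{1.5pt}
  \caption{Key agreement with near-optimal load. The main channels are used in the first round only.}
  \label{prot:tree}
\end{figure*}

Put $e_i=x_i+y_i$, and call channel $i$ \emph{faulty} if $e_i\neq0$. A check fails exactly when $\sum_i\langle a_i,e_i\rangle=1$. Each step of a search preserves this equation, so the search ends at a faulty channel in $L$. In particular, honest channels are never removed.

\begin{prop}\label{prop:clean}
  After Step~\ref{step:loop} of Protocol~\ref{prot:tree}, the set $L$ contains a faulty channel with probability at most $2^{2h-\Lambda}\leq\delta$.
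\end{prop}
\begin{IEEEproof}
  Fix $e$, which is independent of Bob's coins. Draw all checks in advance, including an infinite sequence for the root. The bits $\langle a_i,e_i\rangle$, taken over all checks and all faulty $i$, are independent and uniform.

  Let Step~\ref{step:loop} run with unlimited credit until $L$ contains no faulty channel. This happens almost surely, since a new root check fails with probability $1/2$ while a faulty channel remains. Suppose that the searches start at $v_1,\ldots,v_m$ and remove $i_1,\ldots,i_m$. We call this sequence the \emph{history}. Before the $j$th search, the faulty channels in $L$ are $F_j=\{i_j,\ldots,i_m\}$. If $v_j$ has depth $d-s_j$, the searches cost $X=\sum_j(s_j+g)$ credits. With $R$ denoting the number of root checks created, it suffices to bound the probability that $m\geq1$ and $R+X>\Lambda$.

  \emph{The probability of one history.} Suppose that a given history occurs and that $R+X>\Lambda$. Then three events take place.

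  First, the $c$ checks at each of the leaves $i_1,\ldots,i_m$ pass. This has probability $2^{-cm}$.

  Second, for each $j$, the $3s_j$ checks at the upper nodes strictly between $v_j$ and $i_j$ pass on $F_j$, since $v_j$ is the first failing node. Each of these conditions is a linear equation in the bits above. It contains the bit $\langle a_{i_j},e_{i_j}\rangle$ of its own check, which appears in no other equation with the same or a larger $j$. The system is thus triangular, and it holds with probability $2^{-3\sum_js_j}$.

  Third, if $X\leq\Lambda$, then root check number $\Lambda-X+1$ is created. This means that the first $\Lambda-X$ root checks all pass on one of the $m$ non-empty sets $F_j$, which has probability at most $m2^{X-\Lambda}$. If $X>\Lambda$, we impose no condition, and the same bound is trivial.

  The three events involve disjoint sets of checks. Hence, the history occurs together with $R+X>\Lambda$ with probability at most
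  \begin{equation}\label{eq:history}
    m\,2^{-\Lambda}\prod_{j=1}^m2^{g-c-2s_j}.
  \end{equation}

  \emph{Counting the histories.} Let $v_j^\ast$ be the latest of $v_1,\ldots,v_j$ in post-order. Call $j$ a \emph{jump} if $j=1$ or if $v_j$ comes after $v_{j-1}^\ast$. We claim that from the removal of $i_j$ until the next search, every failing upper node up to and including $v_j^\ast$ is an ancestor of $i_j$.

  To see this by induction, consider the failing upper nodes up to $v_j^\ast$ just before the $j$th search. If $j$ is a jump, then $v_j=v_j^\ast$ is the only one. Otherwise, $v_j^\ast=v_{j-1}^\ast$, so they are all ancestors of $i_{j-1}$, and $v_j$ is the lowest because it is the first. In both cases, they are all ancestors of $i_j$. Removing $i_j$ affects only its ancestors, and new checks appear only at the root. This proves the claim.

  Consequently, if $j$ is not a jump, then $v_j$ is the ancestor of $i_{j-1}$ at depth $d-s_j$. The nodes $v_j$ at the jumps occur in increasing order, so they are determined by the set they form, for which there are at most $2^{2h-1}$ choices. Given this set, a history is determined by specifying for each $j$ whether it is a jump, the value $s_j$, and the $s_j+g$ turns leading from $v_j$ to $i_j$. The sum of~\eqref{eq:history} over all histories is therefore at most $2^{2h-1-\Lambda}\sum_{m\geq1}m\theta^m$, where
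  \begin{equation*}
    \theta=\sum_{s\geq0}2\cdot2^{s+g}\cdot2^{g-c-2s}=2^{2g+2-c}=\frac12.
  \end{equation*}
  As $\sum_{m\geq1}m2^{-m}=2$, the result follows.
\end{IEEEproof}

\begin{prop}\label{prop:tree}
  If $hb\geq\ell+\rho+\log\binom nh+1$, then Protocol~\ref{prot:tree} is $\delta$-reliable. If instead $hb\geq\ell+\rho+\log(1/\varepsilon)$, and Bob publishes the first $M$ he draws without testing it, then the protocol is $(\varepsilon,\delta)$-secure.
\end{prop}
\begin{IEEEproof}
  Let $H$ be an $h$-subset of the final set $L$. Since $H\subseteq L$ throughout the execution, all evaluations of a given check restrict to the same form on $x_H$. The leaf checks contribute at most $ch$ non-zero forms, the checks at upper nodes other than the root at most $6h$, and each credit at most one. Hence, $\dim W_H\leq\rho$. Under the first hypothesis, Lemma~\ref{lem:fresh} and a union bound show that each draw in Step~\ref{step:extract} succeeds with probability at least $1/2$.

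  The keys differ by $Me^L$. This is a function of the view, and by Proposition~\ref{prop:clean} it is zero except with probability $\delta$.

  For privacy, let $H$ be a set of $h$ honest channels. Condition on the coins of Bob and of the adversary, and on the $x_i$ with $i\notin H$. This fixes $e$. Whether a check fails depends on $x$ and $y$ only through $e$, so it also fixes the sequence of evaluated forms, the set $L\supseteq H$, and the map $M$. The blocks $x_H$ remain uniform, and the view is a function of the values of the forms in $W_H$. By Lemma~\ref{lem:fresh}, $K_A$ is uniform and independent of the view whenever $M$ is fresh for $(H,W_H)$. This always holds in the first version. In the second, it fails with probability less than $2^{\ell+\rho-hb}\leq\varepsilon$.
\end{IEEEproof}

\subsection{The resulting parameters}
Since $c<2\log(n/h)+7$, we have
\begin{equation*}
  \frac{\ell+\rho}h\leq\frac{\ell+\sigma}h+2\log\frac nh+16.
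\end{equation*}
Moreover, $(\log\binom nh+1)/h\leq\log(n/h)+3$. Rounding up, the first hypothesis of Proposition~\ref{prop:tree} holds for an integer
\begin{equation*}
  b\leq\frac{\ell+\sigma}h+3\log\frac nh+20,
\end{equation*}
which completes the proof of Theorem~\ref{thm:main}.

Every completed pass through Step~\ref{step:loop} uses a credit, so the protocol has $\mathcal{O}(h+\sigma)$ rounds and polynomial public communication. Only the test in Step~\ref{step:extract} is expensive, as it takes expected time $\binom nh$ times a polynomial. Without this test, the protocol runs in polynomial time and is $(\varepsilon,\delta)$-secure with load at most
\begin{equation*}
  \frac{\ell+\sigma+\log(1/\varepsilon)}h+2\log\frac nh+17.
\end{equation*}

\begin{ex}
  Let $n=100$, $t=50$, $\ell=128$, and $\varepsilon=\delta=2^{-128}$. Separate tests of $\log(t/\delta)$ bits would put more than $133$ bits on every channel. In Protocol~\ref{prot:tree}, we have $c=7$, $\Lambda=228$, and $\rho=878$, so the polynomial time version has load $\lceil1134/50\rceil=23$. Proposition~\ref{prop:lower}, with $\pi=2^{-50b}$, shows that no protocol has load below $6$.
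\end{ex}

\section{Conclusion and open problems}
For $n\leq2t$ and $\delta\leq1/8$, we determined the optimal load of PRA up to an additive $\mathcal{O}(\log(n/h))$ bits, which is a constant when a fixed fraction of the channels is honest. For a single honest channel, we found the optimal failure probability up to a factor that tends to one as the probability tends to zero. In a QKD network, the load is the amount of link key that each path must keep available. The bounds on the load also apply to message transmission by public discussion in the same model, since a uniform message is a key, and Alice can use her key as a one-time pad on the public channel.

Three questions remain. The coefficient of $\log(n/h)$ in Theorem~\ref{thm:main} lies between $1$ and $3$. It equals $1$ for $h=1$, but we do not know it in general. We also do not know whether the load of Protocol~\ref{prot:tree} can be reached with both perfect privacy and polynomial time when $h$ is large. Finally, Protocol~\ref{prot:three} uses the least possible number of rounds but loses a constant factor in the load for general $t$, and it is open whether three rounds force such a loss.

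\end{document}
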